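\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ave}{\operatorname{ave}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal robust fitting of the wrapped normal model for $p$-torus data in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a wrapped normal distribution on the $p$-torus can be fitted when a fraction $\epsilon$ of the data are outliers. Let the eigenvalues of the scatter matrix lie in $[\sigma^2/\kappa,\sigma^2]$, with $\sigma\le\pi/2$, and let $\rho=\exp(-\pi^2/(2\sigma^2))$. There is a sharp transition at $\sigma=\pi/\sqrt{2\log p}$. Below it the optimal error is $\epsilon$, as for linear data. Above it the optimal Mahalanobis errors are $\epsilon\sqrt{1+\rho\kappa}$ for location and $\epsilon(1+\rho\kappa)$ for scatter. We attain these rates in polynomial time, without summing over wrapping coefficients. In total variation the error $\epsilon$ remains statistically attainable above the transition, but the best error in polynomial time is $\epsilon(1+\rho\kappa)$ if learning with errors is hard. Upper and lower bounds match up to an arbitrarily small power of $p$.
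\end{abstract}

\section{Introduction}
\label{sec:intro}

The torsion angles of a molecule, or the wind directions at a network of stations, form a point on the torus $\T^p=\R^p/2\pi\Z^p$. A standard model for such data is the wrapped normal (WN) law $P_\theta$ of $Y=X \bmod 2\pi$, where $X\sim N_p(\mu,\Sigma)$ and $\theta=(\mu,\Sigma)$ \citep{MJ}. Its density is a sum of normal densities over the wrapping coefficients in $\Z^p$. Likelihood algorithms truncate this sum to $(2J+1)^p$ terms, so their cost is exponential in the dimension \citep{Nodehi,GFA}.

We consider concentrated models, with parameter in
\[
\Theta(\sigma,\kappa)=\{(\mu,\Sigma):\ \mu\in\T^p,\ \kappa^{-1}\sigma^2I\preceq\Sigma\preceq\sigma^2I\},\qquad 0<\sigma\le\pi/2 .
\]
Put $\rho=\exp(-\pi^2/(2\sigma^2))$. A given coordinate wraps, that is, falls farther than $\pi$ from its mean, with probability at most $2\rho$. To see why rare wraps can matter, think of $m$ angles whose sum has unit variance because of a closure constraint. Then $\kappa$ is of order $m\sigma^2$. Unwrapping each angle around its own mean adds to the sum an error whose variance is roughly $m\rho$. This suggests that the relevant quantity is the product $\rho\kappa$.

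Robust fitting of wrapped models was developed by \citet{SAG}, \citet{GSA} and \citet{AGS}, through weighted likelihood. The last paper, which is our starting point, studies the asymptotic distribution at the model and the influence function. It also argues, from univariate calculations, that unwrapped data may be treated as linear when $\sigma\le\pi/2$. Three questions remain. How small can the error be under a given fraction of outliers? How concentrated must a $p$-variate law be for wrapping to be harmless? Can the exponential cost be avoided?

For linear normal data, \citet{DKK} achieve total variation error $\epsilon$, up to logarithms of $1/\epsilon$, in polynomial time and whatever the condition number. For wrapped data without outliers, \citet{RO21,RO22} study unwrapping with unknown covariance and the estimation of a single spike, while \citet{CJ} obtain risk bounds in fixed dimension. Hardness of learning with errors (LWE) has been used to rule out efficient fitting of normal mixtures with many components \citep{BRST,GVV}. None of these results answers the questions above.

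The contribution of this paper is to answer all three for the WN model. The optimal errors under contamination $\epsilon$ are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $\sigma\sqrt{2\log p}<\pi$ & $\sigma\sqrt{2\log p}>\pi$\\
\hline
Location, Mahalanobis distance & $\epsilon$ & $\epsilon\sqrt{1+\rho\kappa}$\\
Scatter, relative Frobenius norm & $\epsilon$ & $\epsilon(1+\rho\kappa)$\\
Total variation, any estimator & $\epsilon$ & $\epsilon$\\
Total variation, polynomial time & $\epsilon$ & $\epsilon(1+\rho\kappa)$\\
\hline
\end{tabular}
\end{center}
Errors are truncated at one, and the entries are sharp up to an arbitrarily small power of $p$ (Corollary~\ref{cor:table}). A single polynomial time estimator attains the first, second and fourth rows. Only the lower bound in the bottom right entry uses the LWE assumption. That entry has a notable consequence. Fix $\sigma$ and $\epsilon$, however small, and let $\kappa$ be any positive power of $p$. Then the model can be fitted in polynomial time from clean wrapped data, and from contaminated linear data, but not from contaminated wrapped data.

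Section~\ref{sec:ml} bounds the information lost by wrapping and builds a computable substitute for the score. Section~\ref{sec:out} specifies the contamination model and the losses. The estimator is described in Section~\ref{sec:fit}. Its accuracy and the matching lower bounds are established in Section~\ref{sec:prop}. Auxiliary calculations are collected in two appendices.

\section{Likelihood and missing information}
\label{sec:ml}

Throughout, $p\ge3$ and $\delta\in(0,1/2)$ is fixed. Positive constants $c,C$ depend at most on $\delta$, unless otherwise indicated. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Algorithms may use real arithmetic and simulate normal variables.

Given $\theta=(\mu,S)$ with $S\succ0$, the local coordinates of $\theta'=(\mu',S')$ are
\[
\Delta_\theta(\theta')=\left(S^{-1/2}(\mu'-\mu),\ 2^{-1/2}S^{-1/2}(S'-S)S^{-1/2}\right)\in\R^D,
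\]
where $D=p(p+3)/2$ and $\mu'-\mu$ is lifted to $\R^p$ so as to make the first component shortest. In these coordinates the score of the linear observation is
\[
H=\left(G,\ 2^{-1/2}(GG^\top-I)\right),\qquad G=S^{-1/2}(X-\mu),
\]
and $\E HH^\top=I$. The score of $Y$ is $\bar H=\E(H\mid Y)$, and its Fisher information is $\mathcal I=\E\bar H\bar H^\top=I-\E(H-\bar H)(H-\bar H)^\top$ \citep{Louis}. If $\Delta=\Delta_\theta(\theta')$ and $|\Delta|\le c$, then
\begin{equation}\label{eq:lan}
\left\|dP_{\theta'}/dP_\theta-1-\ip{\Delta}{\bar H}\right\|_{L^4(P_\theta)}\le C|\Delta|^2,
\end{equation}
see Appendix~\ref{app:mom}. In particular, $\TV(P_\theta,P_{\theta'})\le C|\Delta|$ for all $\theta'$.

Direct evaluation of $\bar H$ requires the exponential sum. We construct a substitute, first in one direction and then in all directions at once.

\begin{lemma}\label{lem:scalar}
For every $\eta\in(0,1)$ there is $c_0=c_0(\eta,\delta)\in(0,1)$ with the following property. Let $0\prec S\preceq(1+\delta/2)\sigma^2I$, and assume that
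\begin{equation}\label{eq:small}
\sigma^2\|S^{-1}\|\,\rho^{1-\delta}\log^2p\le c_0\qquad\text{or}\qquad p\rho^{1-\delta}\le c_0 .
\end{equation}
Then, for each unit $u\in\R^D$, there is a function $f_u$ on $\T^p$ with $|f_u|\le C\eta^{-1/2}$ and $\E_\theta(f_u(Y)-\ip uH)^2\le\eta/8$. It can be evaluated in polynomial time, given one centering constant that is the mean of a simulable variable of bounded variance.
\end{lemma}

\begin{proof}
Since $\E\ip uH^4\le C$, clipping $\ip uH$ at $\pm C\eta^{-1/2}$ changes it by at most $\eta/100$ in mean square. Under the second condition, evaluate this clipped score at the lift of $Y$ in $\mu+(-\pi,\pi]^p$. The lift differs from $X$ with probability at most $2p\rho^{1-\delta}$, which settles this case. Under the first condition it suffices to find an unclipped function with mean squared error $\eta/100$, because clipping is a contraction. Put $\omega=\sigma^2\|S^{-1}\|\rho^{1-\delta}$.

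\emph{Linear terms.} Let $\psi$ be odd, continuous and $2\pi$-periodic, equal to the identity on $[0,(1-\delta/4)\pi]$ and linear from there to $\psi(\pi)=0$. Let $\chi(x)=\psi(x)-x$ and $\chi_j'=\chi'(X_j-\mu_j)$. Since $(1-\delta/4)^2/(1+\delta/2)\ge1-\delta$, we have $\E\chi_j'^2\le C\rho^{1-\delta}$. With $a_j=S^{-1/2}e_j$, the observable vector $Z=S^{-1/2}\psi(Y-\mu)$ satisfies
\[
Z=G+N,\qquad N=\sum_j\chi(X_j-\mu_j)a_j,\qquad \E N=0 .
\]
The Gaussian Poincar\'e inequality gives, for $b\in\R^p$,
\begin{equation}\label{eq:linear}
\E\ip bN^2\le\|S\|\sum_j\ip b{a_j}^2\,\E\chi_j'^2\le C\omega|b|^2 .
\end{equation}

\emph{Quadratic terms.} Let $A\succeq0$ have all its nonzero eigenvalues within a factor two of each other. For $\Lambda\ge1$ define
\begin{align*}
\mathcal C&=\{v:\ |\ip v{A^{1/2}a_j}|\le\Lambda|Aa_j|,\ j=1,\dots,p\},\\
h(z)&=\max_{v\in\mathcal C}\left\{\ip v{A^{1/2}z}-|v|^2/2\right\}.
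\end{align*}
This is a convex quadratic program, and $\nabla h(z)=A^{1/2}\Pi(A^{1/2}z)$, where $\Pi$ is the projection on $\mathcal C$. The gradient of $h(Z)-G^\top AG/2$ with respect to $G$ is
\[
[\nabla h(Z)-\nabla h(G)]+[\nabla h(G)-AG]+S^{1/2}\sum_j\chi_j'\ip{a_j}{\nabla h(Z)}e_j .
\]
The first term has squared norm at most $\|A\|N^\top AN$. By (\ref{eq:linear}), the mean of this bound is at most $C\omega\|A\|\tr A\le C\omega|A|^2$. The second term vanishes unless $A^{1/2}G\notin\mathcal C$, which has probability at most $2pe^{-\Lambda^2/2}$. Since $0\in\mathcal C$, its squared norm never exceeds $\|A\|G^\top AG\le2|AG|^2$. For the third term, $|\ip{a_j}{\nabla h}|\le\Lambda|Aa_j|$ everywhere and $\sum_j|Aa_j|^2\le\|S^{-1}\||A|^2$. The Poincar\'e and Cauchy--Schwarz inequalities now yield
\begin{equation}\label{eq:quad}
\operatorname{Var}\left(h(Z)-G^\top AG/2\right)\le C\left(\omega\Lambda^2+\sqrt p\,e^{-\Lambda^2/4}\right)|A|^2 .
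\end{equation}

For a general $u=(b,A)$, discard the eigenvalues of $A$ smaller than $\eta/(100\sqrt p)$ in modulus. This changes $\ip uH$ by at most $\eta/100$ in $L^2$. Group the other eigenvalues by sign and dyadic size, obtaining $\sum_l\pm A_l$ with $O(\log(p/\eta))$ terms and $\sum_l|A_l|^2\le1$. Center the function $\ip bZ+\sqrt2\sum_l\pm h_l(Z)$, where $h_l$ corresponds to $A_l$. By (\ref{eq:linear}) and (\ref{eq:quad}), its mean squared error for the retained part of the score is at most
\[
C\log(p/\eta)\left(\omega\Lambda^2+\sqrt p\,e^{-\Lambda^2/4}\right).
\]
Take $\Lambda^2$ to be a large multiple of $\log(p/\eta)$, and then take $c_0$ small.
\end{proof}

\begin{remark}
The function $h$ is a Huber-type version of the quadratic form, dual to an $\ell_1$ penalty on shifts of single coordinates \citep[compare][]{SO}. Its thresholds limit the effect of a wrap in coordinate $j$ to order $\Lambda|Aa_j|$. In $Z^\top AZ$ the same wrap has an effect of order $a_j^\top Aa_j$, which can be much larger.
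\end{remark}

Below, ``with high probability'' means with any prescribed failure probability, at a cost polynomial in its inverse.

\begin{lemma}\label{lem:vector}
Under the assumptions of Lemma~\ref{lem:scalar}, one can construct in polynomial time, with high probability, a function $\Psi:\T^p\to\R^D$ such that
\[
\E_\theta(\Psi(Y)-H)(\Psi(Y)-H)^\top\preceq\eta I .
\]
The function is polynomially bounded and can be evaluated in polynomial time. Moreover, $(1-\eta)I\preceq\mathcal I\preceq I$.
\end{lemma}

\begin{proof}
Start from $\Psi=0$, so that $\E|\Psi-H|^2=D$. Estimate the matrix on the left to within $\eta/8$ by simulating $(X,Y)$. Stop if the top eigenvalue of the estimate is at most $7\eta/8$. Otherwise its top eigenvector $u$ satisfies $\E\ip u{\Psi-H}^2\ge3\eta/4$, and we replace $\Psi$ by $(I-uu^\top)\Psi+uf_u$. With a simulated centering constant, $f_u$ has mean squared error at most $\eta/4$. Hence $\E|\Psi-H|^2$ decreases by at least $\eta/2$, and there are at most $2D/\eta$ replacements. The last claim holds because $\bar H$ is the best predictor of $H$ from $Y$.
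\end{proof}

\section{Outliers and fitting accuracy}
\label{sec:out}

The observations are i.i.d.\ from a law $Q$ on $\T^p$. Our lower bounds hold in the gross error model
\begin{equation}\label{eq:huber}
Q=(1-\epsilon)P_\theta+\epsilon O,\qquad 0<\epsilon<1/2,
\end{equation}
where the outlier distribution $O$ is arbitrary. Our upper bounds only require $\TV(Q,P_\theta)\le\epsilon$. The errors $\err_\mu$ and $\err_\Sigma$ of an estimate $\hat\theta$ are the norms of the two components of $\Delta_\theta(\hat\theta)$. For small errors, $\err_\Sigma^2$ is equivalent to the scatter divergence used by \citet{AGS}. We also consider $\err_{\TV}=\TV(P_{\hat\theta},P_\theta)$. If $\hat\Sigma$ is not positive definite, $P_{\hat\theta}$ is read as some fixed WN law. In all cases $\err_{\TV}\le C(\err_\mu+\err_\Sigma)$.

Two classical facts will be used. First, if two densities $f_0,f_1$ are at total variation distance $t\le\epsilon$, their gross error neighborhoods meet \citep[see][]{CGR}. Indeed, $(1-\epsilon)f_i+\epsilon O_i$ does not depend on $i$ when
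\begin{equation}\label{eq:meet}
\epsilon O_i=(1-\epsilon)(f_{1-i}-f_i)^++(\epsilon-(1-\epsilon)t)f_0 .
\end{equation}
Second, the minimum distance estimate over $N$ candidate laws has expected distance from $Q$ at most three times that of the best candidate, plus $C\sqrt{\log N/n}$ \citep[Chapter~6]{DL}. A grid gives an $\epsilon$-net of our model with $\log N\le Cp^2\log(p\kappa/(\epsilon\sigma))$. Thus $\err_{\TV}\le C\epsilon$ is attainable from polynomially many observations if computing time is unrestricted.

\section{Robust fitting based on corrected scores}
\label{sec:fit}

The function $\Psi$ is close to $H$ in mean square, but it may have heavy tails. We therefore allow each score to be slightly corrected, as well as down-weighted, until the scores have light tails. Tails are measured by the sum of squares relaxation of \citet{KSS} and \citet{HL}.

Fix an even $q\ge\max(4,1/\delta)$. Let $\mathcal E$ be the set of linear functionals $\pE$ on forms of degree $q$ in a vector variable $u$ such that $\pE|u|^q=1$ and $\pE f^2\ge0$ for all forms $f$ of degree $q/2$. Write $\ave$ for the average over $i=1,\dots,n$, and put
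\[
\mathcal N(F_1,\dots,F_n)=\sup_{\pE\in\mathcal E}\ \ave\,\pE\ip u{F_i}^q\ \ge\ \sup_{|u|=1}\ave\ip u{F_i}^q .
\]
The following lemma is proved in Appendix~\ref{app:mom}.

\begin{lemma}\label{lem:sos}
For $\pE\in\mathcal E$, the function $\varphi(x)=\pE\ip ux^q$ is convex, $0\le\varphi(x)\le|x|^q$, and $\pE$ is bounded by one on monomials. There is $C_q\ge2$, independent of the dimension, such that $\E\varphi(\xi)\le C_q/2$ whenever $\xi$ is one of
\[
H,\qquad \Phi,\qquad \Phi\Phi^\top-\E\Phi\Phi^\top,
\]
where $\Phi$ is a centered $1$-Lipschitz function of a standard normal vector.
\end{lemma}

Given vectors $z_1,\dots,z_n$ and $\beta,\eta\ge0$, we seek weights $w_i\in[0,1]$ and corrected vectors $F_i$ with
\begin{equation}\label{eq:prog}
\ave w_i\ge1-\beta,\quad \mathcal N(F)\le C_q,\quad \ave(F_i-w_iz_i)(F_i-w_iz_i)^\top\preceq2\eta I .
\end{equation}
This problem is convex in $(w,F)$, and $\mathcal N$ and a subgradient are obtained by semidefinite programming. The ellipsoid method solves it in polynomial time, up to a slack that only affects constants below. If it is infeasible, set $F=0$.

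A \emph{scoring step} from a current value $\theta'$ proceeds as follows.
\begin{enumerate}
\item Construct $\Psi$ at $\theta'$ by Lemma~\ref{lem:vector}.
\item Draw independent fair signs $\ell_1,\dots,\ell_n$. Let $Y_i$ be a fresh observation if $\ell_i=1$, and simulate $Y_i$ from $P_{\theta'}$ if $\ell_i=-1$.
\item Solve (\ref{eq:prog}) with $z_i=\Psi(Y_i)$ and $\beta=\eta$, without using the signs.
\item Move to the parameter with local coordinates $\hat\Delta=2\ave\ell_iF_i$ at $\theta'$.
\end{enumerate}
Contrasting real and simulated data is familiar from simulated moments \citep{McF} and adversarial robust estimation \citep{Gao}. Here it ensures that $\E\hat\Delta=0$ when $Q=P_{\theta'}$, whichever solution of (\ref{eq:prog}) is selected. The constant $\eta$ is fixed in Lemma~\ref{lem:step}, and it determines $c_0$.

\subsection{Bandwidth selection}

As in \citet{BL}, the data and the model are smoothed by the same kernel. Adding $N_p(0,tI)$ noise modulo $2\pi$ turns $P_\theta$ into $P_{\theta+t}$, where $\theta+t=(\mu,\Sigma+tI)$, and does not increase total variation distances. Define
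\begin{equation}\label{eq:lambda}
\lambda=\begin{cases}1&\text{if }p\rho^{1-\delta}\le c_0,\\ \max\{1,\ \kappa\min(1,\rho^{1-\delta}\log^2p)\}&\text{otherwise,}\end{cases}
\qquad \tau=\frac{\sigma^2\lambda}{\kappa}.
\end{equation}
Start from $t=\delta\sigma^2/4$ and the initial estimate $\hat\theta$ described next. While $t>4\tau/c_0$, halve $t$, make one scoring step from $\hat\theta+t$ on fresh data smoothed at bandwidth $t$, and subtract $tI$ from the resulting scatter matrix. This gradual refinement resembles the recursive preconditioning of \citet{KLSU}.

\subsection{Initialization}

The starting value uses trigonometric moments. The mean $\phi$ and the Hermitian covariance matrix $\Omega$ of $(e^{\mathrm iY_j})_{j\le p}$ satisfy
\begin{equation}\label{eq:trig}
\phi_j=e^{\mathrm i\mu_j-\Sigma_{jj}/2},\qquad \Omega_{jl}=\phi_j\bar\phi_l(e^{\Sigma_{jl}}-1).
\end{equation}
To estimate a mean at scale $b$ from vectors $x_i$, start from $m_0=0$ and $R=p$. Solve (\ref{eq:prog}) with $z_i=(x_i-m_0)/(2R)$, $\beta=4\epsilon$ and $\eta=0$, and replace $m_0$ by $m_0+2R\ave F_i$. Repeat on fresh data with $R$ replaced by $\max(b,R/2)$, stopping after the round with $R=b$.

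Apply this to $U=(\cos Y,\sin Y)\in\R^{2p}$ with $b=\sigma$. Apply it also to $(U-U')(U-U')^\top/2$, formed from disjoint pairs of observations, with $b=\sigma^2$. The results give $\hat\phi$ and $\hat\Omega$. Set
\[
\hat\mu_j=\arg\hat\phi_j,\qquad \hat\Sigma_{jl}=\log\left(1+\operatorname{Re}\left[\hat\Omega_{jl}\big/\big(\hat\phi_j\overline{\hat\phi_l}\big)\right]\right).
\]

\section{Properties}
\label{sec:prop}

\subsection{Accuracy under contamination}

Put $\epsilon_q=\epsilon^{1-1/q}\le\epsilon^{1-\delta}$. The averages of fixed functions of i.i.d.\ variables used below, including moment tensors of order $q$, have polynomially many entries of polynomially bounded variance. By Chebyshev's inequality, for $n$ polynomial in $p$ and $1/\epsilon$, they are with high probability within $\epsilon^2$ of their expectations in $\ell_1$ norm. We work on this event.

\begin{lemma}\label{lem:init}
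If $\Sigma\preceq\sigma^2I$ and $\TV(Q,P_\theta)\le\epsilon\le c$, then with high probability the initial estimate satisfies $|\hat\mu-\mu|\le C\sigma\epsilon_q$ and $|\hat\Sigma-\Sigma|\le C\sigma^2\epsilon_q$.
\end{lemma}

\begin{proof}
In both applications the law of $x_i$ is within $2\epsilon$ of that of $m+b\xi$, with $\xi$ as in Lemma~\ref{lem:sos}. Couple the $z_i$ with clean versions $z_i^*$, and let $o_i$ indicate that $z_i\ne z_i^*$, so that $\ave o_i\le4\epsilon$. Suppose that $|m_0-m|\le R$, as holds at the start. Convexity gives $\mathcal N(z^*)\le C_q$, so $w_i=1-o_i$ is feasible. Any solution satisfies
\[
\ave F_i-\ave z_i^*=\ave o_iF_i-\ave\,(1-w_i(1-o_i))z_i^* .
\]
The coefficients on the right lie in $[0,1]$ and average at most $8\epsilon$. H\"older's inequality in each direction bounds the norm by $C\epsilon_q$. The new error is therefore at most $CR\epsilon_q\le R/2$, and the final error is at most $Cb\epsilon_q$.

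Thus $|\hat\phi-\phi|\le C\sigma\epsilon_q$ and $|\hat\Omega-\Omega|\le C\sigma^2\epsilon_q$. Since $|\phi_j|\ge e^{-\pi^2/8}$ and $|\Sigma_{jl}|\le\pi^2/4$, the inversion of (\ref{eq:trig}) is well defined, $|\hat\mu_j-\mu_j|\le C|\hat\phi_j-\phi_j|$, and
\[
|\hat\Sigma_{jl}-\Sigma_{jl}|\le C|\hat\Omega_{jl}-\Omega_{jl}|+C|\Sigma_{jl}|\left(|\hat\phi_j-\phi_j|+|\hat\phi_l-\phi_l|\right).
\]
Square and sum, using $\sum_l\Sigma_{jl}^2\le\sigma^4$.
\end{proof}

\begin{lemma}\label{lem:step}
There are $\eta,c>0$ with the following property. Let $\theta'$ satisfy the assumptions of Lemma~\ref{lem:scalar}, let $Q$ have a density, and suppose that $\TV(Q,P_\theta)\le\epsilon\le c$ and $|\Delta|\le c$, where $\Delta=\Delta_{\theta'}(\theta)$. Then, with high probability, the scoring step satisfies
\[
|\hat\Delta-\Delta|\le|\Delta|/20+C\epsilon_q .
\]
\end{lemma}

\begin{proof}
The constants $C$ in this proof do not depend on $\eta$. The $Y_i$ are i.i.d.\ from $(Q+P_{\theta'})/2$. Couple them with $Y_i^*\sim(P_\theta+P_{\theta'})/2$ and $Y_i'\sim P_{\theta'}$ so that
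\[
\Pr(Y_i\ne Y_i^*)\le\epsilon,\qquad \Pr(Y_i^*\ne Y_i')\le C|\Delta| .
\]
Let $H_i$ be the score at $\theta'$ of a linear observation underlying $Y_i'$. For $c$ small in terms of $\eta$, at most $\eta n$ indices have $Y_i\ne Y_i'$. Giving these indices weight zero and the others weight one, with $F_i=w_iH_i$, solves (\ref{eq:prog}) by Lemmas~\ref{lem:vector} and~\ref{lem:sos}.

Now take any solution. When $Y_i=Y_i'$,
\[
F_i-H_i=(F_i-w_iz_i)+w_i(\Psi(Y_i')-H_i)-(1-w_i)H_i .
\]
The first two terms have mean square $O(\eta)$ in every direction. For the third term, and for the indices with $Y_i\ne Y_i'$, use the Cauchy--Schwarz inequality and the fourth moments of $F$ and $H$. This gives
\begin{equation}\label{eq:close}
\sup_{|u|=1}\ave\ip u{F_i-H_i}^2\le C\sqrt\eta .
\end{equation}

Let $g,f,f'$ be the densities of $Q,P_\theta,P_{\theta'}$, and put
\[
r=\frac{g-f'}{g+f'},\qquad r_0=\frac{f-f'}{f+f'},\qquad L=\frac f{f'} .
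\]
Given the $Y_i$, the signs are independent with means $r(Y_i)$, and $F$ does not depend on them. Hence the conditional mean of $|\ave(\ell_i-r(Y_i))F_i|^2$ is at most $CD/n$, and we may replace $\ell_i$ by $r(Y_i)$ at a cost $\epsilon$. Write $r(Y_i)=a_i+b_i+c_i$, where
\[
a_i=r_0(Y_i'),\qquad b_i=r_0(Y_i^*)-r_0(Y_i'),\qquad c_i=r(Y_i)-r_0(Y_i^*).
\]
Since $r_0=(L-1)/(L+1)$, (\ref{eq:lan}) shows that both $r_0(Y_i')$ and $r_0(Y_i^*)$ have fourth moment at most $C|\Delta|^4$. Consequently $\E a_i^2\le C|\Delta|^2$ and $\E b_i^2\le C|\Delta|^{5/2}$. The identity
\[
(r-r_0)\frac{g+f'}2=\frac{f'}{f+f'}(g-f)
\]
gives $\E|c_i|\le4\epsilon$, and clearly $|c_i|\le2$. By (\ref{eq:close}), the bound on $\mathcal N(F)$ and H\"older's inequality,
\[
|\ave r(Y_i)F_i-\ave a_iH_i|\le C\left(\eta^{1/4}|\Delta|+|\Delta|^{5/4}+\epsilon_q\right).
\]
Finally, $|2r_0-(L-1)|\le(L-1)^2$, so (\ref{eq:lan}) gives $|2\E a_iH_i-\mathcal I\Delta|\le C|\Delta|^2$. Lemma~\ref{lem:vector} gives $|\mathcal I\Delta-\Delta|\le\eta|\Delta|$. Choose $\eta$ small, and then $c$.
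\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\theta\in\Theta(\sigma,\kappa)$ and $\TV(Q,P_\theta)\le\epsilon\le c$. Given $\sigma,\kappa,\epsilon$, the estimator of Section~\ref{sec:fit} uses a number of observations and operations polynomial in $p$, $1/\epsilon$, $\log\kappa$ and $|\log\sigma|$. With probability at least $0.99$,
\[
\err_\mu\le C\epsilon^{1-\delta}\sqrt\lambda,\qquad \err_\Sigma\le C\epsilon^{1-\delta}\lambda,\qquad \err_{\TV}\le C\epsilon^{1-\delta}\lambda,
\]
where $\lambda$ is given by (\ref{eq:lambda}).
\end{theorem}

\begin{proof}
Let $\err_t=|\Delta_{\theta+t}(\hat\theta+t)|$. We show that $\err_t\le C_1\epsilon_q$ after each round, for a large constant $C_1$. Lemma~\ref{lem:init} gives this at the initial bandwidth.

Halving $t$ at most doubles $\err_t$. For $\epsilon$ small, $S=\hat\Sigma+tI$ is then within a factor $1+\delta/8$ of $\Sigma+tI$ at the new bandwidth. Hence $S\preceq(1+\delta/2)\sigma^2I$ and $\|S^{-1}\|\le2/t\le c_0/\tau$. A step is made only when $\tau<\sigma^2$. By (\ref{eq:lambda}), either $\tau\ge\sigma^2\rho^{1-\delta}\log^2p$ or $p\rho^{1-\delta}\le c_0$, so (\ref{eq:small}) holds.

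The local norms at $\theta+t$ and $\hat\theta+t$ agree within a factor two. Lemma~\ref{lem:step} therefore applies with $|\Delta|\le4C_1\epsilon_q$, and after the step
\[
\err_t\le2(C_1/5+C)\epsilon_q\le C_1\epsilon_q .
\]
There are $O(1+\log\kappa)$ rounds, and we take a union bound over them. At termination $t\le C\tau$, so $\Sigma+tI\preceq C\lambda\Sigma$. Thus $\err_\mu\le C\sqrt\lambda\,\err_t$ and $\err_\Sigma\le C\lambda\,\err_t$.
\end{proof}

\subsection{Least favorable submodels}
\label{sec:sub}

From now on $\sigma,\kappa,\epsilon$ may depend on $p$, with $\kappa\ge2$ and with $\kappa$ and $1/\epsilon$ bounded by a fixed power of $p$. Statements hold for $p$ large enough.

For an integer $k$, let $\mathfrak q$ be the least prime above $k^4$. Let $\mathsf A\in\Z_{\mathfrak q}^{2k\times k}$ and $z\in\Z_{\mathfrak q}^k$ be uniform, and let $W_0\sim N_{2k}(0,kI)$, all independently. The \emph{LWE assumption} states that circuits of polynomial size have advantage $k^{-\omega(1)}$ in distinguishing $(\mathsf A,\mathsf Az+W_0\bmod\mathfrak q)$ from $\mathsf A$ paired with an independent uniform point of $(\R/\mathfrak q\Z)^{2k}$. Here, and in the computational lower bounds, reals are given to polynomially many digits. The assumption follows from the worst-case hardness, for quantum circuits, of approximating standard lattice problems within polynomial factors \citep{Regev,PRS}.

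Let $\mathcal L=\mathsf A\Z^k+\mathfrak q\Z^{2k}$. The probability that some $z\ne0$ makes every residue of $\mathsf Az$ at most $\sqrt{\mathfrak q}/4$ in modulus is bounded by $\mathfrak q^k((\sqrt{\mathfrak q}/2+1)/\mathfrak q)^{2k}\le2^{-k}$. We discard this event. Then $\mathsf A$ has full rank, and nonzero vectors of $\mathcal L$ have length at least $k^2/4$. After permuting coordinates, elimination modulo $\mathfrak q$ gives a basis
\[
B=\begin{pmatrix}I&0\\ \mathsf A'&\mathfrak qI\end{pmatrix},\qquad 0\le \mathsf A'_{jl}<\mathfrak q,\qquad \|B\|\le4k^5,\quad\|B^{-1}\|\le2k .
\]
We treat two cases together: this $B$ with $d=2k$, and the scalar $B=1$ with $d=1$.

Assume in this subsection that $\min(p,\kappa)\rho\ge p^\delta$. Put
\[
k=\lfloor p^{\delta/40}\rfloor,\quad \gamma^2=2k,\quad \varsigma^2=p^{-\delta/2}\rho\kappa,\quad m=\left\lceil\frac{\log^3p}\rho\right\rceil,\quad \sigma_1^2=\left(1-\frac1{\log p}\right)\sigma^2 .
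\]
Let $M$ and $M_1$ be the largest powers of two with $M^2\le\rho\kappa/k^{10}$ and $M_1\le M/k$, and put $s=M_1/k$. Then
\begin{equation}\label{eq:s}
s^2\ge\rho\kappa/(16k^{14})\ge8k^3\varsigma^2 .
\end{equation}
Let $\alpha$ be the vector containing $m$ copies of each of $1,2,4,\dots,M/2$, and let $\alpha_0=\lceil|\alpha|\log p\rceil$. For $|x|\le\log p$ and $v\in[1,2]$, take
\[
W\sim N_d(\gamma xe_1,\gamma^2V),\qquad V=I+(v-1)e_1e_1^\top,\qquad T=B^{-1}W .
\]
The linear observation $X$ consists of independent blocks $G^{(1)},\dots,G^{(d)}\sim N(0,\sigma_1^2I)$, independent of $W$, together with the $d$ coordinates
\begin{equation}\label{eq:model}
X_j=\left(2\pi T_j-\ip\alpha{G^{(j)}}\right)/\alpha_0,\qquad j=1,\dots,d .
\end{equation}
This uses $O(k\rho^{-1}\log^4p)\le p$ coordinates. The others are independent $N(0,\sigma_1^2)$ variables. Let $P_{x,v}$ be the resulting WN law. Note that $2\pi T=K^\top X$ for an integer matrix $K$, so that $Y$ determines $T\bmod1$.

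The parameter of $P_{x,v}$ lies in $\Theta(\sigma,\kappa)$. Indeed, the covariance $\Gamma$ of $T$ satisfies $\|\Gamma\|\le16k^3\le s^2\le M^2$ and $\|\Gamma^{-1}\|\le8k^9$. Moreover, $|\alpha|^2=m(M^2-1)/3$ and $\sigma^2\ge\pi^2/(2\log p)$. Hence
\begin{align*}
\|\Sigma\|&\le\sigma_1^2(1+\log^{-2}p)+4\pi^2\|\Gamma\|/\alpha_0^2\le\sigma^2,\\
\sigma^2\|\Sigma^{-1}\|&\le\sigma^2/\sigma_1^2+(\alpha_0^2+|\alpha|^2)\|\Gamma^{-1}\|\le2+C\kappa k^{-1}\log^5p\le\kappa .
\end{align*}
Before wrapping, one observation is equivalent to a draw from $N(x,v)$. The next lemma shows that wrapping costs at least as much as adding noise of variance $\varsigma^2$.

\begin{lemma}\label{lem:compare}
Fix $C_0>1$. There is a randomized polynomial time map $\mathcal K:\R\to\T^p$, depending on $B$ but not on $(x,v)$, such that:
\begin{enumerate}
\item[i.] if $B=1$, then $\TV(P_{x,v},\mathcal KN(x,v+\varsigma^2))\le p^{-C_0}$;
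\item[ii.] if $B$ is the basis of $\mathcal L$ and the LWE assumption holds, then circuits of polynomial size, given $\mathsf A$, have advantage $o(1)$ in distinguishing samples of size $n\le p^{C_0-1}$ from these two laws.
\end{enumerate}
\end{lemma}

\begin{proof}
We first extract fair coins from the wrapping coefficients, in the spirit of \citet{McD}. The law $N(0,\sigma_1^2)$ is a mixture in which one component is the law of $U-2\pi b$, with $U$ uniform on $[\pi-\sigma_1^2,\pi]$ and $b$ an independent fair bit. The weight of this component can be taken to be $2\sigma_1^2$ times the normal density at $\pi+\sigma_1^2$, which is at least $c\rho/\sqrt{\log p}$.

Fix a large integer $r$. Except with probability $p^{-\omega(1)}$, each group of $m$ coordinates that share a block and a coefficient contains at least $r+1$ draws from this component. Select $r$ of their bits in each group, and one more in the groups with coefficient below $M_1$. These bits are independent of all the other ingredients and do not affect $G^{(j)}\bmod2\pi$. They enter (\ref{eq:model}) only by adding to $T_j$ their weighted sum
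\[
\zeta_j=U_{M_1}+U_M^{(1)}+\dots+U_M^{(r)},
\]
where the summands are independent and $U_M$ is uniform on $\{0,\dots,M-1\}$. Thus $Y$ can be simulated from $T+\zeta$.

Let $\xi\sim N_d(0,s^2I)$, and let $[\xi]$ be its nearest integer vector. By Appendix~\ref{app:sum}, the law of $\zeta$ is within $C_rdk^{-r}$ of that of $[\xi]+\zeta'$, for an independent and simulable $\zeta'$. Also, $T+[\xi]$ is the point of $T+\Z^d$ nearest to $R=T+\xi$. For $r$ large, $Y$ can therefore be simulated within $p^{-C_0}/2$ from the pair $(T\bmod1,R)$, without knowing $(x,v)$.

We now split the noise, as in \citet{BD}. Given $R$, the vector $T$ is normal with covariance
\[
(\Gamma^{-1}+s^{-2}I)^{-1}\succeq\Gamma/2\succeq kB^{-1}B^{-\top}.
\]
So we may write $T=T_1+B^{-1}W_0$, with $W_0\sim N_d(0,kI)$ independent of $(T_1,R)$. If $B=1$, then $W_0\bmod1$ is uniform up to $Ce^{-2\pi^2k}$, by its Fourier series. In the other case, the map $y\mapsto B^{-1}y\bmod1$ sends $\mathsf Az+W_0\bmod\mathfrak q$ to $B^{-1}W_0\bmod1$, and it sends a uniform point to a uniform point. Both laws can be simulated given $\mathsf A$. By the LWE assumption, we can replace the $n$ copies of $B^{-1}W_0\bmod1$ by uniform points, one at a time, at a negligible total cost.

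In either case $T\bmod1$ is replaced by a uniform point independent of $R$. Finally,
\[
BR/\gamma\sim N_d(xe_1,V+s^2BB^\top/\gamma^2),
\]
and $s^2BB^\top/\gamma^2\succeq\varsigma^2I$ by (\ref{eq:s}). Hence $R$ can be generated from one draw of $N(x,v+\varsigma^2)$ and independent normal noise of known covariance. The composition of these simulations is $\mathcal K$.
\end{proof}

Two WN laws may be close although their parameters are far apart. To bound $\err_{\TV}$ from below we therefore need to read $v$ off any close fit.

\begin{lemma}\label{lem:read}
Let $B$ be the basis of $\mathcal L$. From any WN parameter $\hat\theta$ one can compute in polynomial time a number $\hat v$ such that $|\hat v-v|\le C\,\TV(P_{\hat\theta},P_{x,v})$ for all $(x,v)$, where $C$ is absolute.
\end{lemma}

\begin{proof}
Put $\hat V=BK^\top\hat\Sigma KB^\top/(2\pi\gamma)^2$, and let $\hat v$ be $\hat V_{11}$ clipped to $[1,2]$. Write $t$ for the total variation distance. We may assume $t\le e^{-4}/4$.

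Let $\mathcal L^*=B^{-\top}\Z^d$ be the dual lattice. For $y\in2\pi\gamma\mathcal L^*$, the vector $KB^\top y/(2\pi\gamma)$ is an integer frequency. At this frequency the Fourier coefficients of the two laws have moduli $e^{-y^\top\hat Vy/2}$ and $e^{-y^\top Vy/2}$, which differ by at most $2t$. If $|y|\le2$, it follows that $|y^\top(\hat V-V)y|\le Ct$.

The covering radius of $\mathcal L^*$ times the minimum distance of $\mathcal L$ is at most $d/2$ \citep{Ban}. Hence every unit vector is within $8\pi\gamma/k\le1/10$ of such a $y$. Applying this to an extreme eigenvector of $\hat V-V$ gives $0.79\|\hat V-V\|\le Ct$.
\end{proof}

\subsection{Optimality}

Put $\lambda_-=p^{-\delta}(1+\rho\kappa)$. The constant $c$ in the next two theorems is absolute.

\begin{theorem}[Statistical lower bound]\label{thm:stat}
Assume $p\rho\ge p^\delta$. For any sample size and any estimator, each of the inequalities
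\[
\err_\mu\ge c\min(1,\epsilon\sqrt{\lambda_-}),\qquad \err_\Sigma\ge c\min(1,\epsilon\lambda_-)
\]
holds with probability at least $1/2$ under some law (\ref{eq:huber}) with $\theta\in\Theta(\sigma,\kappa)$. Without the assumption on $p\rho$, each of the three errors is at least $c\epsilon$ in the same sense.
\end{theorem}

\begin{proof}
For the last claim, compare $(0,\sigma^2I)$ with $(\sigma\epsilon e_1,\sigma^2I)$ and with $(0,\sigma^2(I-\epsilon e_1e_1^\top/2))$. In both pairs the laws are within $\epsilon$, so their neighborhoods meet, while the parameters are $c\epsilon$ apart. The laws in the first pair are also $c\epsilon$ apart, as their Fourier coefficients at $\lceil1/\sigma\rceil e_1$ show. This also proves the first claim when $\rho\kappa<p^\delta$.

Otherwise $\varsigma^2\ge\lambda_-$, and we use Section~\ref{sec:sub} with $B=1$. Put $x=\min(1,\epsilon\varsigma)$ and $b=\min(1,\epsilon\varsigma^2)$. Both $N(x,1+\varsigma^2)$ and $N(0,1+b+\varsigma^2)$ are within $\epsilon/2$ of $N(0,1+\varsigma^2)$. By Lemma~\ref{lem:compare}.i, both $P_{x,1}$ and $P_{0,1+b}$ are within $\epsilon$ of $P_{0,1}$, so the neighborhoods meet. The locations in the first pair are at Mahalanobis distance $x$, since every other lift is at distance at least $(2\pi-\sigma)/\sigma\ge3$. The scatter matrices in the second pair are within a factor two of each other and at relative Frobenius distance $b$. The triangle inequality concludes the proof.
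\end{proof}

\begin{theorem}[Computational lower bound]\label{thm:comp}
Suppose that the LWE assumption holds and $p\rho\ge p^\delta$. For any estimator that runs in time polynomial in $p$, there is a law (\ref{eq:huber}) with $\theta\in\Theta(\sigma,\kappa)$ under which
\[
\err_{\TV}\ge c\min(1,\epsilon\lambda_-)
\]
with probability at least $1/3$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:stat} we may assume $\rho\kappa\ge p^\delta$. Let $B$ be the basis of $\mathcal L$, and put $b=\min(1,\epsilon\varsigma^2)$, $v_0=1$ and $v_1=1+b$. Apply (\ref{eq:meet}) to the laws $f_i=N(0,v_i+\varsigma^2)$. The resulting $O_i$ can be sampled by rejection in polynomial time. Define
\[
Q_i=(1-\epsilon)P_{0,v_i}+\epsilon\mathcal KO_i,\qquad i=0,1 .
\]
By Lemma~\ref{lem:compare}.ii, with $C_0$ large, a sample from $Q_i$ is indistinguishable from a sample from $\mathcal K((1-\epsilon)f_i+\epsilon O_i)$. The latter law does not depend on $i$.

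Suppose that, for infinitely many $p$, the estimator has $\err_{\TV}<cb$ with probability above $2/3$ under every admissible law. For $c$ small, Lemma~\ref{lem:read} then gives $|\hat v-v_i|<b/2$ with that probability under $Q_i$. This distinguishes $Q_0$ from $Q_1$ with advantage at least $1/3-o(1)$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:table}
Let $\kappa\ge2$, $1/\epsilon$ and $1/\sigma$ be bounded by a power of $p$, and allow polynomially many observations. Up to a factor $p^{\delta'}$, for every $\delta'>0$, the optimal errors truncated at one are those of the table in Section~\ref{sec:intro}, truncated at one. The left column applies if $\limsup\sigma\sqrt{2\log p}<\pi$, and the right column if $\liminf\sigma\sqrt{2\log p}>\pi$. The lower bound in the bottom right entry is subject to the LWE assumption.
\end{corollary}

\begin{proof}
We have $\rho=p^{-\pi^2/(2\sigma^2\log p)}$. For $\delta$ small, $p\rho^{1-\delta}\to0$ in the first case and $p\rho\ge p^\delta$ in the second. Apply Theorems~\ref{thm:upper}--\ref{thm:comp}, and Section~\ref{sec:out} for the upper bound in the third row. If $\epsilon$ exceeds the constant of Theorem~\ref{thm:upper}, the upper bounds are trivial.
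\end{proof}

\begin{remark}
Fix $\sigma$ and $\epsilon$, and let $\kappa=p^a$ with $a>0$. By Theorem~\ref{thm:comp}, the total variation error of every polynomial time estimator exceeds an absolute constant. This covers any polynomial time implementation of weighted likelihood, whatever its weights and bandwidth. On clean data, Theorem~\ref{thm:upper} with a nominal contamination level $p^{-2a-2}$ gives an error tending to zero.
\end{remark}

\begin{remark}
The degree of the polynomial in Theorem~\ref{thm:upper} grows with $1/\delta$, and the estimator is not proposed as a practical algorithm. We have not determined the optimal sample size, or the rates when $\sigma\sqrt{2\log p}\to\pi$. Outliers chosen after inspecting the sample, and wrapped elliptical laws other than the normal, are not covered.
\end{remark}

\subsection{Outlier detection}

The same submodel limits the detection of outliers, even when no parameter has to be estimated.

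\begin{corollary}
Suppose that the LWE assumption holds and $\min(p,\kappa)\rho\ge p^\delta$. There is a random pair $\theta_0,\theta_1\in\Theta(\sigma,\kappa)$, with a common scatter matrix, for which some rule separates one observation of $P_{\theta_0}$ from one of $P_{\theta_1}$ with both error rates tending to zero. Yet every polynomial time rule that knows both parameters has average power at most its average swamping rate plus $o(1)$.
\end{corollary}

\begin{proof}
Take $P_{0,1}$ and $P_{\log p,1}$, with $B$ the basis of $\mathcal L$. The observation determines $W$ modulo $\mathcal L$. With probability tending to one, $|W|\le Ck<k^2/8$, so $W$ is the shortest vector of its coset. Comparing $W_1/\gamma$ with $(\log p)/2$ then separates the two laws. On the other hand, $N(0,1+\varsigma^2)$ and $N(\log p,1+\varsigma^2)$ are at distance at most $(\log p)/\varsigma\to0$, and Lemma~\ref{lem:compare}.ii applies.
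\end{proof}

\appendix

\section{Moments of normal scores}
\label{app:mom}

\emph{Proof of (\ref{eq:lan}).} Write $\Delta=(b,2^{-1/2}E)$. The log-likelihood ratio of the linear observation is $P=\ip\Delta H+R$, where
\begin{align*}
R={}&-\tfrac12G^\top E^2(I+E)^{-1}G-b^\top E(I+E)^{-1}G-\tfrac12b^\top(I+E)^{-1}b\\
&+\tfrac12\left(\tr E-\log\det(I+E)\right).
\end{align*}
Thus $\|R\|_{L^2}\le C|\Delta|^2$. By hypercontractivity, the $L^j$ norm of a quadratic polynomial in $G$ is at most $j$ times its $L^2$ norm. Therefore $\|R\|_{L^4}\le C|\Delta|^2$ and
\[
\|e^P-1-P\|_{L^4}\le\sum_{j\ge2}(4j\|P\|_{L^2})^j/j!\le C|\Delta|^2 .
\]
Taking conditional expectations given $Y$ proves the claim. \qed

\medskip\noindent
\emph{Proof of Lemma~\ref{lem:sos}.} The second derivative of $\varphi$ in a direction $y$ is $q(q-1)\pE\ip ux^{q-2}\ip uy^2\ge0$. The form $|x|^q|u|^q-\ip ux^q$ is a sum of squares. So are $|u|^q-|u'|^q$, for a subvector $u'$, and $|u|^q-f^2$, for a monomial $f$ of degree $q/2$. With the Cauchy--Schwarz inequality, this proves the first sentence.

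The Maurey--Pisier inequality \citep[Theorem~2.2]{Pisier} states that, for convex $\varphi$ and independent standard normal $G,G'$,
\[
\E\varphi(f(G)-\E f(G))\le\E\varphi\left(\tfrac\pi2Df(G)G'\right).
\]
Given $G$, the vector $D\Phi(G)G'$ is centered normal with covariance at most $I$. By Jensen's inequality it may be replaced, inside a convex function, by a standard normal $g$ independent of $G$. Hence $\E\varphi(\Phi)\le\E\varphi(\pi g/2)$ for every convex $\varphi$. For our $\varphi$, the right side equals $(\pi/2)^q(q-1)!!$. Applying the same argument to $\Phi\Phi^\top$, and then to $\Phi$ given $g$, yields
\[
\E\varphi(\Phi\Phi^\top-\E\Phi\Phi^\top)\le\E\varphi\left(\tfrac\pi2(g\Phi^\top+\Phi g^\top)\right)\le\E\varphi\left(\tfrac{\pi^2}4(gg'^\top+g'g^\top)\right).
\]
Here the variable $u$ is a symmetric matrix $U$, and $\E(g^\top Ug')^q=(q-1)!!\,\E|Ug|^q$.

Expand $|Ug|^q$ over $(q/2)$-tuples $(v_l)$ of rows of $U$. By Wick's formula, $\E\prod_l\ip{v_l}g^2$ is a sum of $(q-1)!!$ terms $\ip a{a'}$, where $a=\bigotimes_lv_l$ and $a'$ is obtained by permuting the factors. Each difference $|a|^2-\ip a{a'}=|a-a'|^2/2$ is a sum of squares, and the sum of $|a|^2$ over the tuples is $|U|^q$. Hence $\pE\,\E|Ug|^q\le(q-1)!!$. The bound for $H$ follows by taking $\Phi=G$ and using the convexity and homogeneity of $\varphi$. \qed

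\section{Sums of wrapping coefficients}
\label{app:sum}

In the notation of Lemma~\ref{lem:compare}, let $\varrho$ be the nearest integer to an $N(0,s^2)$ variable, where $s=M_1/k\ge1$. We construct an independent variable $U'$ such that replacing $U_{M_1}$ by $U'+\varrho$ changes the law of $\zeta_j$ by at most $C_rk^{-r}$.

On the space of polynomials of degree less than $r$, define $(\mathcal TP)(y)=\E P(y+\varrho/M_1)$. Then $\mathcal T=\mathrm{id}+O(1/k)$ and $\mathcal T1=1$. The bilinear form $\E(PP')(U_{M_1}/M_1)$ converges to the inner product of $L^2[0,1]$ as $M_1\to\infty$. Hence the space contains a polynomial $g$, equal to $1+O(1/k)$ on $[0,1]$, such that
\[
\E(gP)(U_{M_1}/M_1)=\E(\mathcal T^{-1}P)(U_{M_1}/M_1)\quad\text{for all }P\text{ in the space}.
\]
Thus $\Pr(U'=j)=g(j/M_1)/M_1$, for $0\le j<M_1$, defines a probability law that can be computed in polynomial time. By construction, the difference $\nu$ between the laws of $U_{M_1}$ and $U'+\varrho$ has vanishing moments of all orders below $r$.

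Let $f$ be the mass function of $U_M^{(1)}+\dots+U_M^{(r)}$, let $\mathcal S$ be the unit shift, and let $\nabla=\mathcal S-\mathrm{id}$. Applying one difference to each factor of the convolution gives $\|\nabla^rf\|_1\le(2/M)^r$. For every $j\in\Z$, Newton's formula gives
\[
\Big\|\mathcal S^jf-\sum_{l<r}\binom jl\nabla^lf\Big\|_1\le C_r(1+|j|)^r\|\nabla^rf\|_1 .
\]
Summing against $\nu(j)$ cancels the binomial terms and leaves $\|\nu*f\|_1\le C_r(M_1/M)^r\le C_rk^{-r}$, as required.

\end{document}
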